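# On the Symmetries of Feedforward Neural Networks Observed at Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

Chen, Lu, and Hecht-Nielsen (1993) showed that an analytic transformation of the weight space of a *tanh* multilayer perceptron which preserves the output at every input is a composition of unit interchanges and sign flips. This paper determines which finite sets of inputs already force that conclusion, for fully connected networks of any depth with biases and hidden widths at least two. For continuously differentiable transformations, a finite set forces it if and only if the Jacobian of the sampled outputs has full column rank at some weight vector. For $N$ generic inputs this happens exactly when $N\ge\nu$, where $\nu$ is an explicit function of the widths. For $N>\nu$ generic inputs, continuity suffices, and the sampled outputs determine almost every weight vector up to interchanges and sign flips. If all hidden layers are wider than the output layer, the conclusion holds for continuous transformations on generic inputs exactly when there are at least as many sampled output values as weights. For some other architectures the continuous case $N=\nu$ is left open.

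## 1 Introduction

The networks studied here have $K\ge3$ layers, of widths $M_1=n,M_2,\dots,M_K=m$. Layers $2,\dots,K-1$ are *hidden*, and each has at least two units. We evaluate a network on a set $X$ of $N$ distinct points of $\mathbb R^n$, which we also regard as an $n\times N$ matrix. Writing $\hat Z$ for a matrix $Z$ with a row of ones placed on top, the computation is

$$Z_1=X,\qquad I_l=C_l\hat Z_{l-1}\quad(2\le l\le K),\qquad Z_l=\tanh I_l\quad(2\le l<K),\qquad Y=I_K .$$

The matrix $C_l$ holds the biases and incoming weights of layer $l$, and *tanh* acts entrywise. Layers $2$ through $l$ have

$$q_l=\sum_{j=2}^l M_j(M_{j-1}+1)$$

weights in all. We put $q=q_K$, so that $Y$ is an analytic map from the *weight space* $W=\mathbb R^q$ to $\mathbb R^{m\times N}$.

Two operations never affect $Y$. An *interchange* swaps two units of a hidden layer. A *sign flip* negates the bias, incoming weights, and outgoing weights of a hidden unit. They generate a group $G$ of order $\prod_{l=2}^{K-1}2^{M_l}M_l!$. Theorem 1 of Chen *et al.* (1993) says that an analytic map $W\to W$ preserving the output at all points of $\mathbb R^n$ belongs to $G$. Those authors conjectured that continuity could replace analyticity.

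Most related work asks whether the network function determines the weights. This was answered by Sussmann (1992) for one hidden layer, by Fefferman (1994) for generic deep networks, and by Vlačić and Bölcskei (2021) for all *tanh* networks without redundant units. The conjecture in its original form follows from the last result by a short connectedness argument. The closest result for finite input sets is due to Grohs and Trödler (2026): almost any $2q+1$ inputs determine every nonredundant weight vector up to $G$. That count goes back to Sontag (2002), and the same kind of dimension argument gives $q+1$ if a null set of weights may be discarded. Such arguments gain one equation from each input, however many outputs there are, and they do not apply to a prescribed $X$. In the opposite direction, Zhao *et al.* (2026) construct continuous groups of symmetries for batches smaller than the hidden width.

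Our purpose is to find exactly where the theorem of Chen *et al.* begins to hold. For each hidden layer put

$$\mu_l=\min(M_l,M_{l+1}),\qquad \nu_l=M_l+1+\frac{q_l}{\mu_l},\qquad\text{and let}\quad \nu=\max_{2\le l<K}\nu_l .$$

In Section 2 we show that there are infinitely many analytic transformations preserving $Y$ if the Jacobian $dY$ nowhere has rank $q$. This is the case for every $X$ with $N<\nu$.

In Section 3 we prove the converse, for an arbitrary finite $X$. If $dY$ has rank $q$ at even one weight vector, then every $C^1$ transformation of $W$ preserving $Y$ belongs to $G$.

Sections 4 and 5 treat generic $X$. The conclusion for $C^1$ transformations then holds if and only if $N\ge\nu$. For $N>\nu$ it holds for continuous transformations, and $Y$ determines almost every weight vector up to $G$. We also settle the continuous case $N=\nu$ for a class of architectures that includes those whose hidden layers are all wider than the output layer.

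Section 6 gives examples, draws consequences for error surfaces, and states what remains open.

## 2 Equioutput Transformations on a Finite Set

**Definition 1.** A map $g:W\to W$ is *$X$-equioutput* if $Y(g(\mathbf w))=Y(\mathbf w)$ for all $\mathbf w\in W$. It is not assumed to be invertible.

**Definition 2.** A weight vector is *regular* if $dY$ has rank $q$ there. The set $X$ has *full rank* if a regular weight vector exists.

Throughout, we write $a=M_{K-1}$ and $\mathbf w=(\theta,C)$. Here $C=C_K$, and $\theta\in\Theta=\mathbb R^{q_{K-1}}$ collects the hidden layer weights. With $Z=Z_{K-1}$ we have $Y=C\hat Z(\theta)$. The *truncated network* has weight space $\Theta$ and output $I_{K-1}$.

If $X$ has full rank, the regular points are open and dense, by analyticity. At a regular point every $\hat Z_l$ has full row rank, since otherwise $C_{l+1}$ could move without changing $Y$. Likewise $X$ has full rank for the truncated network. When $K=3$, the truncated network is then the injective linear map $C_2\mapsto C_2\hat X$.

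**Theorem 1.** *If $X$ does not have full rank, there is a nontrivial one-parameter group of analytic $X$-equioutput diffeomorphisms of $W$. No set of $N<\nu$ inputs has full rank.*

**Proof.** Let $s<q$ be the largest rank of $dY$. Choose an $s\times s$ minor that is not identically zero, and adjoin one more column. The signed maximal minors of this $s\times(s+1)$ submatrix define an analytic vector field $\xi\not\equiv0$ that is annihilated by the $s$ chosen rows. These rows span the row space of $dY$ on a dense set, so $dY\,\xi=0$ everywhere. The bounded analytic field $\xi/(1+|\xi|^2)$ has a complete flow, which is the required group.

Now let $X$ have full rank and let $l$ be hidden. Then $N\ge M_l+1$. The matrix $I_{l+1}$ is determined by its first column and by the $M_{l+1}\times(N-1)$ matrix of differences from that column. The latter has rank at most $\mu_l$. Matrices of this kind form a variety of dimension

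$$M_{l+1}+\mu_l(M_{l+1}+N-1-\mu_l)=M_{l+1}(M_l+1)+\mu_l(N-M_l-1).\tag{2.1}$$

At a regular point, $I_{l+1}$ is an immersion in the first $q_{l+1}$ weights. So 2.1 is at least $q_{l+1}$, which says that $N\ge\nu_l$. □

To go further we need some finiteness. Call a set *definable* if it is obtained from polynomial inequalities and the graph of the real exponential by Boolean operations and projections. Call a map definable if its graph is. Thus $Y$ is definable. Wilkie (1996) proved that these sets form an o-minimal structure, which gives the following facts (van den Dries 1998).

1. A discrete definable set is finite. The domain of a definable relation with finite fibers splits into finitely many connected definable cells, over each of which the relation is a finite disjoint union of graphs of continuous maps.
2. Dimension is not raised by definable maps, is preserved by finite-to-one definable maps, and is additive over fibers of constant dimension. A definable set of less than full dimension is null and nowhere dense. If $\Gamma\ne\emptyset$ is definable, then $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.
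3. A closed definable subset of Euclidean space of codimension at least two has connected complement.

Since $Y$ is locally injective on the regular points, it is finite-to-one there. So if $X$ has full rank and $T$ is definable,

$$\dim T<q\quad\Longrightarrow\quad\dim Y^{-1}(T)<q.\tag{2.2}$$

**Lemma 1.** *Let $X$ have full rank.*

*(a) There is a finite union $W_0$ of disjoint connected open sets, with $\dim(W\setminus W_0)<q$, over each of which the solutions of $Y(\mathbf w')=Y(\mathbf w)$ form finitely many disjoint graphs $\mathbf w'=f(\mathbf w)$. Each branch $f$ is analytic, has invertible differential, and takes its values among the regular points.*

*(b) There are only finitely many continuous $X$-equioutput maps. Each has the form*

$$g(\theta,C)=(h(\theta),\,C\,S(\theta)),\qquad\text{where}\quad\hat Z(\theta)=S(\theta)\hat Z(h(\theta)),\tag{2.3}$$

*with $h$ and $S$ continuous. The map $h$, called the hidden part of $g$, determines $g$.*

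**Proof.** The image under $Y$ of the nonregular points has dimension less than $q$. Delete its preimage, using 2.2. The remaining fibers consist of regular points, so they are discrete and hence finite. Apply fact 1 and keep the open cells. Near a regular point $Y$ has an analytic left inverse, so each branch is analytic. The identity $dY(f)\,df=dY$ makes $df$ invertible. This proves (a).

A continuous $X$-equioutput map follows a single branch on each cell, and $W_0$ is dense. This gives finiteness.

For $(\theta,C)\in W_0$ write $g(\theta,tC)=(\theta_t,C_t)$. For $t>0$ the point $(\theta_t,C_t/t)$ lies in the finite fiber through $(\theta,C)$, so it does not depend on $t$. Hence $\theta_1=\theta_0$, and $\theta_0=h(\theta)$ does not depend on $C$. By density, $g(\theta,C)=(h(\theta),C'(\theta,C))$ everywhere.

Let the first row of $C$ run through the standard basis, with the other rows zero. The resulting first rows of $C'$ form a continuous square matrix $S(\theta)$ with $\hat Z(\theta)=S(\theta)\hat Z(h(\theta))$. On the dense set where $\hat Z(\theta)$ has full row rank, so does $\hat Z(h(\theta))$. There $C'=CS$ and $h$ determines $S$. Both statements extend by continuity. □

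Call a matrix a *degenerate limit* if it equals $\lim_s C_s\hat Z(\theta_s)$, where $\theta_s$ converges to a point at which $\hat Z$ does not have full row rank. The $C_s$ may be unbounded.

**Lemma 2.** *Let $X$ have full rank. For each $\theta$ in a dense subset of $\Theta$ there is a $C$ for which $C\hat Z(\theta)$ is not a degenerate limit.*

**Proof.** Let $\Gamma$ be the graph of the map sending $\theta$ to the row space of $\hat Z(\theta)$, taken over the dense set where the rank is $a+1$. It is a definable subset of the product of $\Theta$ and a compact Grassmannian.

In a degenerate limit we may perturb each $\theta_s$ into that dense set, and then pass to a subsequence along which the row spaces converge. So the rows of the limit lie in a space $U$ with $(\lim\theta_s,U)\in\overline\Gamma\setminus\Gamma$. All degenerate limits therefore lie in a definable set of dimension less than $q_{K-1}+m(a+1)=q$. Now apply 2.2. □

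## 3 Differentiable Transformations

Full rank excludes flows, but it does not obviously exclude additional discrete symmetries. When $mN=q$, for instance, the equations $Y(\mathbf w')=Y(\mathbf w)$ are no more numerous than the unknowns. We exclude such symmetries by examining them where the last hidden layer is constant.

**Theorem 2.** *For any finite set $X$ the following are equivalent:*

*(i) $X$ has full rank;*

*(ii) every $X$-equioutput map of class $C^1$ belongs to $G$;*

*(iii) every analytic $X$-equioutput map belongs to $G$.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1. Assume (i). We prove by induction on $K$ a little more than (ii): *a continuous $X$-equioutput map $g$ whose hidden part $h$ is $C^1$ belongs to $G$.* This class of maps contains $G$ and is closed under composition. We may therefore compose $g$ with elements of $G$ at any stage, and the earlier steps apply again to the result.

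*Step 1: $h$ has finite order.* By Lemma 1(b), some power $g^p$ is idempotent. For $\mathbf w\in W_0$, the point $g^p(\mathbf w)$ is a regular fixed point of $g^p$. As $Y$ is injective near it, $g^p$ is the identity near it.

Thus $e=h^p$ is a $C^1$ idempotent, and the closed set on which $e(\theta)=\theta$ and $de(\theta)=\mathrm{id}$ is nonempty. This set is also open. Indeed, by the inverse function theorem the image of $e$ contains a neighborhood of each of its points, and $e$ fixes its image pointwise. Hence $h^p$ and $g^p$ are identities.

It follows that $S(\theta)$ is always invertible. Its first row is $(1,0,\dots,0)$ on a dense set, and so everywhere. Let a bar denote subtraction from each row of its mean. Then 2.3 gives

$$\bar Z(h(\theta))=R(\theta)\bar Z(\theta),\tag{3.1}$$

with $R$ continuous and invertible.

*Step 2: the earlier layers.* Write $\theta=(\eta,V,b)$, so that

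$$I_{K-1}=VP(\eta)+b\mathbf 1^{\mathrm T},\qquad P=Z_{K-2}.$$

If $K=3$, then $\eta$ is absent and $P=X$. Put $h(\eta,tV,b)=(\eta_t,V_t,b_t)$. The values $\eta'=\eta_0$, $V_0$, and $b'=b_0$ depend only on $(\eta,b)$.

At $t=0$, row $i$ of $Z$ is the constant $\tau_i=\tanh b_i$. By 3.1, each row $j$ of $Z(h(\eta,0,b))$ is also a constant, say $\tau'_j$. Define

$$A=A(\eta,b)=\operatorname{diag}(1-\tau_j'^2)^{-1}\,R(\eta,0,b)\,\operatorname{diag}(1-\tau_i^2).$$

This matrix is continuous and invertible. Expand the right side of 3.1 to first order, and apply the mean value theorem for $\tanh^{-1}$ to differences of entries within each row of the left side. We obtain

$$V_t\bar P(\eta_t)=t\,AV\bar P(\eta)+o(t).\tag{3.2}$$

Fix $b$. By 3.2, every matrix $VP(\eta)+\beta\mathbf 1^{\mathrm T}$ is a limit of outputs of the truncated network whose hidden weights tend to $\eta'$. Lemma 2, applied to that network, shows that $\hat P(\eta')$ has full row rank for a dense set of $\eta$. (For $K=3$ this is automatic.) Since $V_0\bar P(\eta')=0$, we get $V_0=0$ for these $\eta$, and then for all $\eta$ by continuity.

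Consequently $V_t=tL(V)+o(t)$, where $L$ is linear in $V$ and continuous in $(\eta,b)$, and

$$L(V)\bar P(\eta')=AV\bar P(\eta).\tag{3.3}$$

For fixed $b$, consider the map $(\eta,V,\beta)\mapsto(\eta',A^{-1}L(V),\beta')$, with $\beta'$ chosen to preserve the row means of $I_{K-1}$. By 3.3 it is a continuous $X$-equioutput map of the truncated network, and its hidden part is $C^1$. If $K>3$, induction shows that $\eta\mapsto\eta'$ is a composition of interchanges and sign flips. There are finitely many of these, so by continuity the same one occurs for all $b$. After composing with an element of $G$, we have in every case

$$h(\eta,0,b)=(\eta,0,b'(\eta,b)).\tag{3.4}$$

*Step 3: the second-order terms.* Fix $\eta$ such that $\hat P=\hat P(\eta)$ has full row rank and distinct columns. Both properties hold generically, since the points of $X$ are distinct and *tanh* is injective. By 3.3 and 3.4, $L(V)=AV$.

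Let $U$ be the row space of $\hat P$. It is a proper subspace of $\mathbb R^N$, because $N\ge\nu_{K-1}>M_{K-2}+1$. It contains the constants and separates the $N$ coordinates, so it is not closed under entrywise multiplication. By polarization, there is a row vector $v$ such that $u=vP$ satisfies $u^2\notin U$. Choose a linear functional $\varphi$ with $\varphi(U)=0$ and $\varphi(u^2)=1$.

Take $V=yv$, with $y\in\mathbb R^a$ a column vector. We use the expansion

$$\tanh(b_i+\varepsilon)=\tau_i+(1-\tau_i^2)(\varepsilon-\tau_i\varepsilon^2)+O(\varepsilon^3).$$

On row $i$ of $Z(\eta,tV,b)$, the value of $\varphi$ is $-t^2(1-\tau_i^2)\tau_iy_i^2+o(t^2)$.

Write row $j$ of $V_tP(\eta_t)+b_t\mathbf 1^{\mathrm T}$ as $b'_j\mathbf 1^{\mathrm T}+\varepsilon_j$. Since $h$ is $C^1$,

$$\varepsilon_j=t\big((Ay)_j\,u+\text{constant row}\big)+o(t),\qquad\text{so}\qquad\varphi(\varepsilon_j^2)=t^2(Ay)_j^2+o(t^2).$$

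Because $\varphi$ annihilates the constants and the rows of $P(\eta)$,

$$\varphi(\varepsilon_j)=\varphi\big((V_t)_j\,[P(\eta_t)-P(\eta)]\big)=t^2(Ay)_j\,\ell(y)+o(t^2).$$

Here $\ell(y)=\varphi\big(v\,\tfrac{d}{dt}P(\eta_t)|_{t=0}\big)$ is linear in $y$ and independent of $j$. Applying $\varphi$ to row $j$ of 3.1 and comparing coefficients of $t^2$ gives

$$\sum_iA_{ji}\tau_iy_i^2=\tau'_j(Ay)_j^2-(Ay)_j\,\ell(y)\tag{3.5}$$

for all $b$, $y$, and $j$. For $i\ne k$, substitute $y=A_{jk}\mathbf e_i-A_{ji}\mathbf e_k$. Then $(Ay)_j=0$, and

$$A_{ji}A_{jk}\,(\tau_iA_{jk}+\tau_kA_{ji})=0.\tag{3.6}$$

Set $b_i=0$, divide by $\tau_k\neq0$, and let $b\to0$. We find that each row of $A_0=A(\eta,0)$ has at most one nonzero entry. As $A_0$ is invertible, interchanges and sign flips in layer $K-1$ make it diagonal with positive diagonal entries. They preserve the form of 3.4.

Now take $b=s\beta$, where no entry of $\beta$ is zero and $s\ne0$ is small. In 3.6 with $i=j$, the last factor is $s(\beta_k(A_0)_{jj}+o(1))\ne0$. So $A$ is diagonal at this $b$, and 3.5 becomes

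$$\ell(y)=(\tau'_jA_{jj}-\tau_j)\,y_j\qquad\text{for every }j.$$

Since $a\ge2$, both sides vanish. Thus $\tanh b'_j=\tanh(s\beta_j)/A_{jj}$. Letting $s\to0$ gives $b'(\eta,0)=0$ and $\partial b'/\partial b=A_0^{-1}$ at $b=0$.

*Step 4: conclusion.* The point $(\eta,0,0)$ is fixed by $h$. By 3.4 the differential of $h$ there is block triangular. Its diagonal blocks are the identity on $\eta$, the map $V\mapsto A_0V$, and the map $b\mapsto A_0^{-1}b$. Its eigenvalues are therefore positive. It has finite order by Step 1, so it is the identity.

We finish with the averaging device of Bochner (1945). Let $p$ be the order of $h$. The map $\psi=\sum_{k=0}^{p-1}h^k$ satisfies $\psi\circ h=\psi$. At a fixed point of $h$ with $dh=\mathrm{id}$, the map $\psi$ is locally injective, so $h$ is the identity nearby. The set of such points is thus open, closed, and nonempty. Hence $h$ is the identity, and so is $g$. □

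## 4 Algebraic Relations Among the Units

To treat maps that are not differentiable, we study the individual branches of Lemma 1.

**Definition 3.** The set $X$ is *generic* if its $nN$ coordinates are algebraically independent over $\mathbb Q$.

Almost every $X$ is generic. In this section $X$ is generic and $N\ge\nu$. For each hidden layer we then have

$$N-M_l-1\ge M_{l-1}+1\ge2,\qquad M_{l+1}(N-M_l-1)\ge q_l\ge2M_l.\tag{4.1}$$

Our tool is Theorem 3 of Ax (1971). *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $\Omega_0$. Let $y_1,\dots,y_r$ be $\mathbb Q$-linearly independent modulo $\Omega_0$, and let $e_i\ne0$ satisfy $\partial e_i=e_i\,\partial y_i$ for all $\partial\in\Delta$. Then, for any further finite list $t$ of elements,*

$$\operatorname{trdeg}_{\Omega_0}\Omega_0(t,y,e)\ \ge\ r+\operatorname{rank}\,(\partial t,\partial y)_{\partial\in\Delta}.\tag{4.2}$$

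Ax states this without $t$. The extension is immediate, since an element whose adjunction raises the rank is transcendental over the preceding ones.

We work in the field of quotients of analytic functions on $W$. For each entry $I_{lik}$ of a hidden layer (unit $i$, input $k$) put $E_{lik}=\exp(2I_{lik})$. Then

$$Z_{lik}=1-\frac2{1+E_{lik}},\qquad \partial Z_{lik}=(1-Z_{lik}^2)\,\frac{\partial E_{lik}}{2E_{lik}}\tag{4.3}$$

for any derivation $\partial$. Let $\Lambda=\bigoplus_{l=2}^{K-1}\mathbb Q^{M_l}\otimes\mathbb Q^N$ and $\alpha=\dim\Lambda$. For $\lambda\in\Lambda$ put $I_\lambda=\sum\lambda_{lik}I_{lik}$. The field $F=\mathbb R(\mathbf w,E)$ contains every $I_\lambda$ and the entries of $Y$. Transcendence degrees are over $\mathbb R$ unless another field is named.

**Lemma 3.** *If $\lambda\ne0$, then $I_\lambda$ is not constant. The $q+\alpha$ functions $\mathbf w,E$ are algebraically independent over $\mathbb R$.*

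**Proof.** Suppose $I_\lambda$ is constant, and let $l$ be the last layer containing a unit $i$ with $\lambda_{li}\ne0$. Differentiating in the weights of that unit gives $\hat Z_{l-1}\lambda_{li}\equiv0$. For $l=2$ this contradicts genericity.

For $l>2$, choose weights for which one row $(t_1,\dots,t_N)$ of $I_{l-1}$ has distinct entries, and vary the bias of that row. We get $\sum_k\lambda_{lik}\tanh(t_k+b)\equiv0$. This is impossible, since the summands have disjoint sets of complex poles.

The second assertion is 4.2 with $t=\mathbf w$ and the derivations $\partial/\partial w_j$. □

**Lemma 4.** *Let $V$ be an $r\times s$ matrix and $Z$ an $s\times(c+s+1)$ matrix, where $c\ge2$ and $rc\ge s+1$. Suppose their entries are algebraically independent over $\mathbb R$ in a field $\Omega$. Let*

$$\dot Z_{ik}=(1-Z_{ik}^2)(v_{ik}+\beta_i),\qquad v_{ik}\in\mathbb R,\quad\beta_i\in\Omega .$$

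*If $V\dot Z+\dot C\hat Z=0$ for a matrix $\dot C$ over $\Omega$, then $\dot Z=0$ and $\dot C=0$.*

**Proof.** Suppose some row of $v$ is not constant. After renumbering, $v_{11}\ne v_{12}$. Replace $v$ by $\varepsilon v$ and regard the equation as a homogeneous linear system in $(\varepsilon,\beta,\dot C)$. We show that its only solution is zero, which contradicts $\varepsilon=1$. This amounts to the nonvanishing of a minor, so one real specialization of $V$ and $Z$ suffices.

Let the last $s+1$ columns of $Z$ be affinely independent points of $\{\pm1\}^s$. These columns force $\dot C=0$. In an $r\times c$ array, give the cells $(1,1)$ and $(1,2)$ to the index $i=1$, and give one further cell to each other index, all cells being distinct. Let column $i$ of $V$ be the unit vector of the row containing the cells of $i$. For $k\le c$, let $Z_{ik}=0$ if $i$ has a cell in column $k$, and $Z_{ik}=1$ otherwise. The equation at a cell of $i$ in column $k$ is then $\varepsilon v_{ik}+\beta_i=0$. Hence $\varepsilon=0$ and $\beta=0$.

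So the rows of $v$ are constant, and we may absorb them into $\beta$. The same specialization, without $\varepsilon$, now gives $\beta=0$ and $\dot C=0$. □

For a subspace $B\subset\Lambda$, let $F_B$ be the field generated over $\mathbb R$ by the entries of $Y$ and by $I_\lambda$ and $\exp(2I_\lambda)$ for the integer vectors $\lambda\in B$. Put

$$\delta(B)=\operatorname{trdeg}F_B-\dim B .$$

This is a predimension in the sense of Hrushovski (1993). The use of such functions and their minimizers together with Ax's theorem comes from the study of exponential fields (Zilber 2005; Kirby 2010). In our setting, symmetry leaves very few candidates for the smallest minimizer. Let $H\subset\mathbb Q^N$ be the hyperplane of vectors with sum zero.

**Lemma 5.** *For every $B$, $\delta(B)\ge q$. If $N>\nu_{K-1}$ and $\delta(B)=q$, then $B$ contains the subspace $\mathbb Q^a\otimes H$ of the last hidden layer.*

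**Proof.** The field $F_{B+B'}$ is algebraic over $F_BF_{B'}$, and $F_{B\cap B'}\subset F_B\cap F_{B'}$. Therefore

$$\delta(B+B')+\delta(B\cap B')\le\delta(B)+\delta(B').$$

The minimizers of $\delta$ are thus closed under intersection. Let $B$ be the smallest one.

The function $\delta$ is invariant under $G$, and so is $B$. A sign flip negates the copy of $\mathbb Q^N$ belonging to one unit and fixes the other copies. Interchanges permute the copies within a layer. It follows that

$$B=\bigoplus_l\mathbb Q^{M_l}\otimes B_l,\qquad B_l\subset\mathbb Q^N .$$

Put $B_K=\mathbb Q^N$. For any subspace of this form, the generators of $F_B$ fall into groups. One group consists of the entries of $C_2\hat X\lambda$ for $\lambda\in B_2$. For each hidden $l$ there is a group consisting of

- the entries of $C_{l+1}\hat Z_l\lambda$ for $\lambda\in B_{l+1}$, and
- the monomials $\prod_kE_{lik}^{\lambda_k}$ for integer $\lambda\in B_l$ and all $i$.

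Different groups involve disjoint sets of the independent variables of Lemma 3. The monomials of layer $l$ have transcendence degree $M_l\dim B_l$. Hence

$$\delta(B)=\sum_{l=1}^{K-1}\delta_l .\tag{4.4}$$

Here $\delta_1=M_2\dim\operatorname{span}_{\mathbb R}(\hat XB_2)$. For $l\ge2$, the number $\delta_l\ge0$ is the transcendence degree of the entries in group $l$ over the field generated by its monomials.

Apply one permutation of the $N$ coordinates to all the $B_l$. For $l\ge2$ this only renames variables, so $\delta_l$ is unchanged. The rank defining $\delta_1$ is unchanged because $X$ is generic. The permuted subspace is therefore a minimizer of the same dimension, and so equals $B$. Thus each $B_l$ is invariant under all permutations, and must be one of $0$, $\mathbb Q\mathbf 1$, $H$, $\mathbb Q^N$. Call the first two *small* and the last two *large*.

Put $\sigma_l=M_l$ if $B_l=H$, and $\sigma_l=0$ otherwise, with $\sigma_1=0$. We claim that whenever $B_{l+1}$ is large,

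$$\delta_l\ \ge\ M_{l+1}(M_l+1)-\sigma_{l+1}+\begin{cases}\sigma_l&\text{if $l=1$ or $B_l$ is large,}\\ \mu_l(N-M_l-1)&\text{if $B_l$ is small.}\end{cases}\tag{4.5}$$

Passing from $B_{l+1}=H$ to $B_{l+1}=\mathbb Q^N$ adjoins only $M_{l+1}$ elements to the group. So it is enough to prove 4.5 when $B_{l+1}=\mathbb Q^N$. There are four cases.

- If $l=1$ or $B_l=\mathbb Q^N$, then $\hat Z_l$ is known and has full row rank. Thus $C_{l+1}\hat Z_l$ determines $C_{l+1}$.
- If $B_l=H$, consider the partial derivatives in the entries of $C_{l+1}$, together with the $M_l$ derivations $\sum_k2E_{lik}\,\partial/\partial E_{lik}$. All of them annihilate the monomials. By 4.1, 4.3, and Lemma 4 with $v=0$, no nontrivial combination of them annihilates $C_{l+1}\hat Z_l$. So $\delta_l$ is at least their number.
- If $B_l=0$, then $\delta_l$ is the dimension 2.1, because the entries of $C_{l+1}$ and $Z_l$ are independent variables.
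- If $B_l=\mathbb Q\mathbf 1$, consider the derivation that sends each entry in row $i$ of $Z_l$ to $1$ and compensates in the biases of layer $l+1$. It annihilates $C_{l+1}\hat Z_l$ and the products $\prod_kE_{ljk}$ for $j\neq i$. On $\prod_kE_{lik}$ its logarithmic derivative is $\sum_k2/(1-Z_{lik}^2)\ne0$. These products are therefore algebraically independent over the entries of $C_{l+1}\hat Z_l$, and $\delta_l$ is again 2.1.

If no $B_l$ is small, summing 4.5 gives $\delta(B)\ge q$. Otherwise let $l$ be the last index with $B_l$ small. Summing from that index onward gives

$$\delta(B)\ge q-q_l+\mu_l(N-M_l-1)=q+\mu_l(N-\nu_l)\ge q .$$

If $N>\nu_{K-1}$ and the minimum equals $q$, then $B_{K-1}$ must be large. Every minimizer contains $B$, so the lemma follows. □

## 5 Generic Input Sets

We can now locate the threshold for differentiable transformations.

**Theorem 3.** *For a generic set $X$ of $N$ inputs, every $X$-equioutput map of class $C^1$ belongs to $G$ if and only if $N\ge\nu$. The same is true for analytic maps.*

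**Proof.** By Theorems 1 and 2, we need only show that $X$ has full rank when $N\ge\nu$. Let $q-s$ be the largest rank of $dY$. Let $\Delta$ consist of the derivations $\sum f_j\,\partial/\partial w_j$ that annihilate $Y$, where the $f_j$ are quotients of analytic functions. They form a space of dimension $s$.

Let $\Omega_0$ be their field of constants and let $B=\{\lambda:I_\lambda\in\Omega_0\}$. Then $F_B\subset\Omega_0$, and $\alpha-\dim B$ of the functions $I_{lik}$ are $\mathbb Q$-linearly independent modulo $\Omega_0$. By 4.2,

$$\alpha-\dim B+s\ \le\ \operatorname{trdeg}_{\Omega_0}\Omega_0F\ \le\ q+\alpha-\operatorname{trdeg}F_B .$$

Thus $\delta(B)\le q-s$, and Lemma 5 gives $s=0$. □

A strict inequality allows the last hidden layer to be recovered from the outputs.

**Lemma 6.** *Let $X$ be generic, $N\ge\nu$, and $N>\nu_{K-1}$. If $\mathbf w\in W_0$ and $Y(\mathbf w')=Y(\mathbf w)$, then $I_{K-1}(\mathbf w')=\Pi\,I_{K-1}(\mathbf w)$ for a signed permutation matrix $\Pi$.*

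**Proof.** The set $X$ has full rank, so Lemma 1 applies. Let $f$ be a branch, and let $\Omega$ be the field of quotients of analytic functions on its domain. A prime will denote composition with $f$. Since $f$ is open, Lemma 3 holds for the primed functions, and priming is an isomorphism from $F$ to a subfield $F'$ of $\Omega$.

Let $B$ consist of those $\lambda$ for which $I'_\lambda$ differs by a real constant from some $I_{\tilde\lambda}$. Modulo constants, the functions $I_\lambda$ and $I'_\lambda$ together span a rational space of dimension $2\alpha-\dim B$. Since $Y'=Y$, the primed copy of $F_B$ is algebraic over $F$. By 4.2,

$$2\alpha-\dim B+q\ \le\ \operatorname{trdeg}FF'\ \le\ 2(q+\alpha)-\operatorname{trdeg}F_B .$$

So $\delta(B)\le q$, and by Lemma 5, $B$ contains $\mathbb Q^a\otimes H$. From now on we omit the layer index $K-1$. We have shown that a positive power of each ratio $E'_{jk}/E'_{j1}$ is a real multiple of a Laurent monomial in the unprimed exponentials.

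Fix a column $k$. For $1\le i\le a$, let $\partial_i=2E_{ik}\,\partial/\partial E_{ik}$ act on the rational function field $F$, and extend it in any way to a derivation of $\Omega$. This is possible in characteristic zero. By the previous paragraph, for every column $k'$,

$$\frac{\partial_iE'_{jk'}}{2E'_{jk'}}=v_{jk'}+\beta_j,\qquad v_{jk'}\in\mathbb Q,\quad\beta_j\in\Omega .$$

The matrix $\partial_iY$ vanishes outside column $k$. So on the other $N-1$ columns,

$$V'\,\partial_iZ'+(\partial_iC')\hat Z'=0,$$

where $V'$ is $C'$ without its bias column.

Put $c=N-a-2$. The hypothesis $N>\nu_{K-1}$ gives $\min(a,m)(c+1)>2a$. Hence $c\ge2$ and $mc\ge\frac23m(c+1)>a$. Lemma 4 now shows that $\partial_iC'=0$ and that $\beta_j=-v_{jk'}$ for $k'\ne k$. In particular $\beta_j$ is rational, and so

$$\partial_iE'_{jk}=2\rho_{ji}E'_{jk},\qquad\rho_{ji}\in\mathbb Q .$$

Let $\Omega_0$ be the common field of constants of $\partial_1,\dots,\partial_a$. It contains the entries of $C$ and $C'$. Let $d\ge1$ be a common denominator of the $\rho_{ji}$, and put $T_i=\exp(2I_{ik}/d)$. The matrix $(\partial_iT_j)$ is diagonal and invertible, so the $T_i$ are algebraically independent over $\Omega_0$. Moreover $E'_{jk}=\kappa_j\prod_iT_i^{d\rho_{ji}}$ with $\kappa_j\in\Omega_0$.

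Let $c_i$ and $c'_j$ be the nonbias weights of the first output unit. They are nonzero elements of $\Omega_0$. By 4.3, the equation $Y_{1k}=Y'_{1k}$ says that

$$\sum_{i=1}^a\frac{c_i}{1+T_i^d}-\sum_{j=1}^a\frac{c'_j}{1+\kappa_j\prod_iT_i^{d\rho_{ji}}}\ \in\ \Omega_0 .$$

We compare poles over the algebraic closure of $\Omega_0$, in the spirit of Fefferman (1994). The first sum has a pole along $T_i=\zeta$ whenever $\zeta^d=-1$. A denominator in the second sum can vanish along that hyperplane only if it involves $T_i$ and no other variable. Each of the $a$ variables needs such a denominator, so this matches the indices $i$ and $j$ bijectively.

For a matched pair, $1+T^d$ and $1+\kappa_jT^{d\rho_{ji}}$ have the same nonzero roots. Hence $\rho_{ji}=\pm1$ and $\kappa_j=1$, that is, $I'_{jk}=\pm I_{ik}$. Comparing coefficients of $Z_{ik}$ gives $c'_j=\pm c_i$, with the same sign. The $2a$ functions $\pm c_i$ are distinct, so neither the matching nor the signs depend on $k$. □

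**Theorem 4.** *Let $X$ be generic and $N>\nu$. For every $\mathbf w$ outside a closed null set, the solutions $\mathbf w'\in W$ of $Y(\mathbf w')=Y(\mathbf w)$ are exactly the points of the orbit $G\mathbf w$.*

**Proof.** We use induction on $K$. Let $\mathbf w=(\theta,C)\in W_0$. By Lemma 6 we may move $\mathbf w'$ by an element of $G$ so that $I_{K-1}(\mathbf w')=I_{K-1}(\mathbf w)$. Then $\hat Z(\theta')=\hat Z(\theta)$, and full row rank gives $C'=C$.

If $K=3$, the truncated network is injective and $\theta'=\theta$. If $K>3$, it satisfies the hypothesis of the theorem. So for $\theta$ outside a closed null set, $\theta'$ and $\theta$ differ by interchanges and sign flips in layers $2,\dots,K-2$. □

For continuous transformations the strict inequality can often be dropped. Put

$$\nu^-=\max_{2\le l<K}\Big(M_l+1+\frac{q_l}{M_l}\Big)\ \le\ \nu .$$

**Theorem 5.** *Let $X$ be generic. If $N\ge\nu$ and $N>\nu^-$, then every continuous $X$-equioutput map belongs to $G$. In particular this holds whenever $N>\nu$. If every hidden layer has more than $m$ units, then every continuous $X$-equioutput map belongs to $G$ if and only if $mN\ge q$.*

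**Proof.** We prove the first assertion by induction on $K$. Let $g$ be continuous and $X$-equioutput, with $h$ and $S$ as in 2.3. Formula 2.3 also defines an $X$-equioutput map for the network with the same hidden layers and $a$ outputs. Because $N>\nu^-$, that network satisfies the hypotheses of Lemma 6. Thus the finitely many closed sets

$$\Theta_\Pi=\{\theta:I_{K-1}(h(\theta))=\Pi\,I_{K-1}(\theta)\}$$

cover a dense subset of $\Theta$, and hence all of $\Theta$.

Two of them can meet only in the closed definable set $\Sigma$ where $I_{K-1}$ has a zero row or has two rows that agree up to sign. With the earlier layers fixed, each of these conditions defines a linear subspace of the matrices $C_{K-1}$, of codimension $\operatorname{rank}\hat Z_{K-2}$. This rank is always at least one, and it is at least two outside a set of earlier weights of lower dimension. So $\Sigma$ has codimension at least two, and its complement is connected and dense. One $\Theta_\Pi$ is therefore all of $\Theta$.

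After composing $g$ with an element of $G$, we may take $\Pi$ to be the identity. Then $h$ is a continuous $X$-equioutput map of the truncated network. If $K=3$ it is the identity. If $K>3$ the truncated network inherits the hypotheses, and by induction $h$ is a composition of interchanges and sign flips. Since $h$ determines $g$, we get $g\in G$.

Finally, suppose all hidden widths exceed $m$. Then $\nu_{K-1}=q/m$, while $\nu_l\le q_{l+1}/\mu_l<q/m$ for $l<K-1$. Also $a+1+q_{K-1}/a<q/m$. Thus $\nu^-<\nu=q/m$, and the last assertion follows from the first together with Theorem 1. □

Every nonempty open subset of $\mathbb R^n$ contains generic sets of every size. Theorem 5 therefore contains the conjecture of Chen *et al.* (1993).

## 6 Implications

The threshold can be far below the number of weights. If all layers have width $M$, then $\nu=(K-1)(M+1)$, which is roughly the number of units, whereas $2q+1=2M\nu+1$. For widths $784,100,10$, exactly $7951$ generic inputs are needed to exclude all continuous symmetries outside $G$, whereas $2q+1=159021$. With one output unit the threshold is $q$ itself. The bound $2q+1$ retains one advantage, in that it identifies every nonredundant weight vector, while Theorem 4 omits a null set.

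Counting equations does not always give the right answer. With one hidden layer of width $M\le m$, the threshold is $n+M+2$ however large $m$ is. The outputs can reveal no more about that layer than the row space of $\hat Z$.

The results also describe error surfaces built from finite training sets. A map is $X$-equioutput exactly when it preserves the squared training error on $X$ for every choice of targets. So, for any given inputs, one nonzero $q\times q$ minor of $dY$ certifies that $G$ contains all $C^1$ symmetries common to these surfaces.

Suppose next that the targets are produced by a weight vector $\mathbf w^*$. For $N>\nu$ generic inputs and almost every $\mathbf w^*$, Theorem 4 shows that the global minima form the single orbit $G\mathbf w^*$. This is the "spherical throng" of Chen *et al.*, and there are no other global minima. For $N<\nu$ and almost every $\mathbf w^*$, the flow of Theorem 1 carries $\mathbf w^*$ along a curve of global minima.

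Some questions about merely continuous maps are not settled here. For generic $X$ the only undecided case is $N=\nu=\nu^-$, which occurs, for example, at the threshold for networks of constant width. For nongeneric sets of full rank, Theorem 2 covers only $C^1$ maps. In both situations Lemma 1 shows that there are finitely many continuous $X$-equioutput maps, but we do not know whether they all belong to $G$. We also do not know whether Theorem 4 holds at $N=\nu$.

## References

Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* **93**, 252–268.

Bochner, S. 1945. Compact groups of differentiable transformations. *Ann. of Math.* **46**, 372–381.

Chen, A. M., Lu, H., and Hecht-Nielsen, R. 1993. On the geometry of feedforward neural network error surfaces. *Neural Comp.* **5**, 910–927.

Fefferman, C. 1994. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* **10**, 507–555.

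Grohs, P., and Trödler, M. 2026. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Hrushovski, E. 1993. A new strongly minimal set. *Ann. Pure Appl. Logic* **62**, 147–166.

Kirby, J. 2010. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* **42**, 879–890.

Sontag, E. D. 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553–583.

Sussmann, H. J. 1992. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* **5**, 589–593.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.

Vlačić, V., and Bölcskei, H. 2021. Affine symmetries and neural network identifiability. *Adv. Math.* **376**, 107485.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051–1094.

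Zhao, B., Dehmamy, N., Walters, R., and Yu, R. 2026. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527.

Zilber, B. 2005. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Ann. Pure Appl. Logic* **132**, 67–95.
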